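# Model-free knockoffs for matrix-valued predictors: the exact cost of an unknown Kronecker covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of rows, columns and elements of a $p\times q$ matrix normal predictor when its two covariance factors and the conditional law of the response are completely unknown. We show that the model-X knockoffs of an oracle who knows the covariance can be reproduced up to a prescribed total variation error $\delta$. For $n$ labeled observations, uncorrelated knockoffs require $(3+o(1))n$ auxiliary predictor matrices. More generally, knockoffs with separation $\lambda\in(0,2)$ require $(1+o(1))(1-\lambda/2)^{-2}n$ matrices in total. When $p\asymp q$, the sample size need only be polylogarithmic in $pq/\delta$. The false discovery rate (FDR) is then at most $\alpha+\delta$ in finite samples, for every link function and every knockoff statistic. No sparsity, eigenvalue, coverage or support condition is imposed. For $n=o(\sqrt p)$, we prove that the constant is optimal among all element-wise knockoff generators. The main tool is a two-way reduction between matrix normal samples and a Gaussian observation of the log-covariance that loses no Fisher information to first order.

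**Keywords:** Knockoffs, matrix normal distribution, variable selection, comparison of experiments

## 1 Introduction

In electroencephalography and related applications, each subject contributes a matrix, and one wants to know which parts of it affect an outcome. Let $Y$ be the response and $X\sim\mathcal{MN}_{p,q}(0,U,V)$ the predictor. Let $\mathcal G$ be a partition of $[p]\times[q]$, for example into rows, columns or single elements. We test

$$\mathcal H_G:\ Y\perp\!\!\!\perp X_G\mid X_{G^c},\qquad G\in\mathcal G. \tag{1}$$

The FDR is the expected proportion of true hypotheses among those rejected.

Yan, Zhang & Zhao (2026) tested rows and columns with mirror statistics built from $\mathrm E[YX]$. Their guarantee is asymptotic and requires sparsity and a coverage condition that excludes symmetric links. Their element-wise guarantee also requires the active elements to form a submatrix. They left open how to treat symmetric links, how to treat general element-wise patterns, and whether data splitting can be avoided.

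If $U$ and $V$ were known, model-X knockoffs (Candès et al. 2018) would answer all three questions. We therefore ask what it costs not to know them. Estimation alone does not settle this. With $m$ additional matrices and $p\asymp q$, a parameter count puts the Kullback–Leibler divergence between plug-in and oracle knockoffs at order $np^2/m$.

**Knockoffs with an unknown design.** Huang & Janson (2020) obtain exact knockoffs by conditioning on a sufficient statistic. Without a known sparse graph, their Gaussian construction needs $n+m>2pq$. Barber, Candès & Samworth (2020) bound the FDR of plug-in knockoffs using one divergence per hypothesis. The same count makes these divergences of order $n/m$ for an element and $np/m$ for a row, so for rows they are small only when $m\gg np$. Fan et al. (2025) give asymptotic guarantees for sufficiently regular statistics. We obtain the whole oracle law with $m=O(n)$, even when $n\ll p$.

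**Reductions between experiments.** Butucea, Meister & Rohde (2024) relate Gaussian covariance models to Gaussian shift models with moderately many parameters. Bresler & Harbuzova (2025) reduce spiked covariance models to spiked Wigner models. Lou, Bresler & Pananjady (2025) turn a scalar Gaussian observation of $\theta$ into one of $f(\theta)$. Our problem needs a noncommutative version of the last operation, with sharp constants.

Several ingredients are borrowed:

- Gaussian cloning or thinning (Brennan et al. 2018, Neufeld et al. 2024);
- splitting a Gaussian into dependent pieces (Dharamshi et al. 2024), here along the process of Föllmer (1985);
- the view of knockoffs as noise addition (Li & Fithian 2021);
- the principle that an overly good sampler yields an impossibly good estimator (Axelrod et al. 2024).

**Contributions.**

- We simulate oracle knockoffs for every partition $\mathcal G$ and all positive definite $U,V$. This gives finite-sample FDR control with the oracle's power (Section 3.1).
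- We prove a matching lower bound, including the constant. It shows that element-wise knockoffs cannot dispense with held-out predictors (Section 3.2).
- We convert $(1+o(1))n$ matrix normal observations into $nq$ independent $N(0,U)$ vectors and $np$ independent $N(0,V)$ vectors (Section 3.3).

**Notations.** Assume $p\wedge q\ge2$, and put $d=p\vee q$ and $\kappa=d/(p\wedge q)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $P\otimes Q$ for the operator $x\mapsto PxQ^T$ on $\mathbb R^{p\times q}$, so $X$ has covariance $\Sigma=U\otimes V$. Total variation distance is abbreviated TV. For $\delta\in(0,1/2)$, let $\ell=\lceil\kappa+\log^2(npq/\delta)\rceil$.

## 2 Problem setup

We observe independent copies $(Y_i,X_i)_{i\le n}$ of $(Y,X)$ and $m$ further independent copies of $X$, called auxiliary matrices. These may be unlabeled data or a held-out part of the sample. Write $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$. For $S\subseteq[p]\times[q]$, swapping $S$ exchanges the entries of $X_i$ and $\widetilde X_i$ in $S$, for all $i$.

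**Definition 2.1.** For $0\preceq D\preceq2\Sigma$, the *oracle knockoffs* are drawn independently, without using $\mathbf Y$, as

$$\widetilde X_i^{\rm or}\mid \mathbf X\sim N\big(X_i-D\Sigma^{-1}X_i,\ 2D-D\Sigma^{-1}D\big). \tag{2}$$

Both $X_i$ and $\widetilde X_i^{\rm or}$ have covariance $\Sigma$, and their cross-covariance is $\Sigma-D$. If $D$ is block diagonal with respect to $\mathcal G$, their joint law is invariant under swapping any $G\in\mathcal G$. When $\Sigma=I$ and $D=\lambda I$, an entry and its knockoff have correlation $1-\lambda$. We call $\lambda$ the separation.

Our only dimension condition is

$$n\ge\{C\kappa\log(pq/\delta)\}^{C}, \tag{3}$$

where $C$ is large and depends only on the quantities declared fixed in each statement.

Let $\mathcal A$ be the space of operators $\Theta=\theta_1\otimes I+I\otimes\theta_2$ with $\theta_1,\theta_2$ symmetric, under the Frobenius inner product. We normalize $\operatorname{tr}\theta_2=0$. Then

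$$\|\Theta\|_F^2=q\|\theta_1\|_F^2+p\|\theta_2\|_F^2,\qquad \|\theta_1\|\le\|\Theta\|,\qquad\|\theta_2\|\le2\|\Theta\|.$$

The logarithm of a Kronecker covariance lies in $\mathcal A$. A pilot estimate makes it small in operator norm.

**Lemma 2.2.** *Fix $\eta>0$ and assume (3). Let $\widehat\Sigma=\widehat U\otimes\widehat V$ be the maximum likelihood estimator from $\lceil\eta n\rceil$ matrices, and let $\Theta=\log(\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2})\in\mathcal A$. With probability at least $1-\delta/2$, $\|\Theta\|\le\ell^2n^{-1/2}/2$.*

*Proof.* Put $d_0=p\wedge q$. Franks et al. (2021, Theorem 2.7) prove the following for all $U,V$ and $t\ge1$. With $N\ge C\kappa\max\{\log d,t^2\log^2d_0\}$ observations, both estimated precision factors have relative operator norm error $O(t\sqrt{\kappa/N}\log d_0)$, with probability $1-e^{-\Omega(d_0t^2)}$. Taking $t=\sqrt\ell$ gives $\|\Theta\|=O(\ell^{3/2}n^{-1/2})$. ∎

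The Frobenius norm of $\Theta$ can still be very large, so $\Theta$ cannot be ignored.

## 3 Multiple testing using simulated knockoffs

### 3.1 Row, column and element-wise testing

For real functions $f,k$ analytic near zero, with $k(0)>0$, define

$$c(f,k)=\frac{2f'(0)^2}{k(0)}+\frac{k'(0)^2}{k(0)^2}.$$

At $\Theta=0$, this is the Fisher information in a draw from $N(f(\Theta)X,k(\Theta))$ given $X$, divided by the information in $X\sim N(0,e^\Theta)$. The next theorem shows that this ratio is an achievable conversion rate.

**Theorem 3.1.** *Fix $\eta,c_1>0$ and $f,k$ as above, and assume (3). There are randomized procedures, not depending on $\Theta$, with the following properties for every $\Theta\in\mathcal A$ with $\|\Theta\|\le\ell^2n^{-1/2}$.*

*(a) From $N=\lceil c_1n\rceil$ independent $N(0,e^\Theta)$ matrices, the first produces an element of $\mathcal A$ whose law is within TV distance $\delta/4$ of $N(\Theta,(2+\eta)N^{-1}I)$.*

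*(b) The second takes independent $X_1,\dots,X_n\sim N(0,e^\Theta)$ and an independent $N(\Theta,\sigma^2I)$ observation with known precision $\sigma^{-2}\ge\{c(f,k)+\eta\}n/2$. It produces $W_1,\dots,W_n$. Up to TV distance $\delta/4$, jointly with $\mathbf X$, these are conditionally independent draws from $N(f(\Theta)X_i,k(\Theta))$. If $f=0$, then $\mathbf X$ is not needed.*

The proof is in Sections A–C of the Supplement and has three ideas.

1. Gaussian observations can be multiplied. The noise in a product has unknown covariance, but complementary noise can be synthesized to make the total white.
2. A Gaussian observation of $\Theta$ can correct a statistic computed from fresh data, turning it into a more precise Gaussian observation.
3. The apparent circularity is removed by starting from pure noise and iterating. Hypercontractivity forces geometric convergence to the correct law.

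**Algorithm 1: Knockoffs with an unknown Kronecker covariance**

1. Compute $\widehat\Sigma$ from a small fraction of the auxiliary matrices. Multiply all other predictor matrices by $\widehat\Sigma^{-1/2}$.
2. Apply Theorem 3.1(a) to the remaining auxiliary matrices.
3. Apply Theorem 3.1(b) to the whitened labeled matrices with $f(\theta)=e^{-\theta}$ and $k(\theta)=2/\lambda-e^{-\theta}$, obtaining $W_1,\dots,W_n$.
4. Choose any $D=D(\widehat\Sigma)$ with $0\preceq D\preceq\lambda\widehat\Sigma$. With independent standard Gaussian $g_i$, return

$$\widetilde X_i=X_i-D\widehat\Sigma^{-1/2}W_i+\{2D-(2/\lambda)D\widehat\Sigma^{-1}D\}^{1/2}g_i .$$

If a subroutine aborts, return $\widetilde{\mathbf X}=\mathbf X$. Apart from the pilot estimate, the algorithm uses polynomially many matrix operations and Gaussian draws.

**Theorem 3.2.** *Fix $\lambda\in(0,2)$ and $\eta>0$. Assume (3) and*

$$n+m\ge\frac{(1+\eta)\,n}{(1-\lambda/2)^2}. \tag{4}$$

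*For all positive definite $U,V$, the following holds with probability at least $1-\delta/2$ over the pilot. We have $D\preceq2\Sigma$ and, conditionally on the pilot,*

$$\mathrm{TV}\big\{(\mathbf Y,\mathbf X,\widetilde{\mathbf X}),(\mathbf Y,\mathbf X,\widetilde{\mathbf X}^{\rm or})\big\}\le\delta/2$$

*for every conditional law of $Y$ given $X$.*

*Proof.* With $v=2/\lambda-1$, the functions in Step 3 have

$$c=c(f,k)=2/v+1/v^2=(1-\lambda/2)^{-2}-1.$$

By (4), $m\ge(c+\eta)n$. Use $\lceil\eta n/3\rceil$ matrices in Step 1 and $\lceil(c+\eta/2)n\rceil$ in Step 2. On the event of Lemma 2.2, $D\preceq2\Sigma$, and both parts of Theorem 3.1 apply with a sufficiently small slack. Up to TV distance $\delta/2$,

$$\widehat\Sigma^{-1/2}W_i\mid\mathbf X\sim N\big(\Sigma^{-1}X_i,\ (2/\lambda)\widehat\Sigma^{-1}-\Sigma^{-1}\big)$$

independently. The square root in Step 4 exists because $D\widehat\Sigma^{-1}D\preceq\lambda D$. Adding covariances gives (2). Neither construction uses $\mathbf Y$, so adjoining it does not increase the distance. ∎

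Now take $D$ block diagonal for $\mathcal G$. Examples are $D_0\otimes\widehat V$ with diagonal $0\preceq D_0\preceq\lambda\widehat U$ for rows, the analogous choice for columns, and any admissible diagonal $D$ for elements.

Let $(T_G)$ be any statistics of $(\mathbf Y,\mathbf X,\widetilde{\mathbf X},\widehat\Sigma)$ such that swapping $G$ changes the sign of $T_G$ and leaves the others unchanged. Reject $\mathcal H_G$ when $T_G\ge\tau$, where $\tau$ is the smallest positive $t\in\{|T_G|\}$ with

$$\frac{1+\#\{G:T_G\le-t\}}{\#\{G:T_G\ge t\}\vee1}\le\alpha,$$

and $\tau=\infty$ if there is none.

**Corollary 3.3.** *Under the conditions of Theorem 3.2, $\mathrm{FDR}\le\alpha+\delta$. On the pilot event of that theorem, the power is within $\delta/2$ of that of the oracle using the same $D$ and statistics.*

*Proof.* For a null group $G$, the law of $\mathbf Y$ given $(\mathbf X,\widetilde{\mathbf X}^{\rm or})$ depends only on $\mathbf X_{G^c}$. Swapping $G$ therefore preserves the oracle's joint law. Hence the signs of the nonzero null statistics are independent fair coins, given all magnitudes and the non-null signs. The oracle's FDR is at most $\alpha$ by Candès et al. (2018, Theorem 3.4). False and true discovery proportions lie in $[0,1]$, so Theorem 3.2 gives both claims. ∎

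Nothing here involves $\mathrm E[YX]$ or the shape of the active set. Symmetric links can be addressed with any nonlinear importance statistic.

### 3.2 Optimality of the sample size

A *generator* is any randomized map from the $n+m$ predictor matrices to an array $\widetilde{\mathbf X}$. Its output need not be Gaussian or independent across observations.

**Theorem 3.4.** *Fix $\lambda\in(0,2)$. Let $p\asymp q\to\infty$, $\log p=o(n)$ and $n^2=o(p)$. Suppose that, uniformly over $V=I$ and $\|U-I\|\le n^{-1/4}$, a sequence of generators satisfies*

$$\text{(i)}\ \ \max_S\mathrm{TV}\big\{(\mathbf X,\widetilde{\mathbf X}),(\mathbf X,\widetilde{\mathbf X})_{\mathrm{swap}(S)}\big\}\to0,\qquad
\text{(ii)}\ \ \frac{\sum_i\|X_i-\widetilde X_i\|_F^2}{2npq}\ge\lambda-o_P(1).$$

*Then $\liminf(n+m)/n\ge(1-\lambda/2)^{-2}$. If the generators reproduce the oracle with $D=\lambda I$ up to TV distance $o(1)$ on this class, the conclusion holds without the condition $n^2=o(p)$.*

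The proof is in Section D. Algorithm 1 with $D=\lambda\,\lambda_{\min}(\widehat\Sigma)I$ and $\delta=1/p$ satisfies (i) and (ii). Thus, for $p\asymp q$ and $(C\log p)^C\le n=o(\sqrt p)$, the threshold (4) is exact among all generators.

In particular, uncorrelated knockoffs cost a factor of exactly four in the number of predictor matrices. With $m=o(n)$, no fixed positive separation is possible.

### 3.3 Decoupling rows from columns

Estimation rates suggest that $n$ matrices are worth $nq$ independent columns and $np$ independent rows (Franks et al. 2021). This holds at the level of distributions.

**Corollary 3.5.** *Fix $\eta>0$, assume (3), and normalize $\det V=1$. From $\lceil(1+\eta)n\rceil$ matrix normal observations one can generate, up to TV distance $2\delta$, a mutually independent family of $nq$ vectors from $N(0,U)$ and $np$ vectors from $N(0,V)$.*

*Proof.* Use Lemma 2.2, with $\det\widehat V=1$, and Theorem 3.1(a). The operators $\theta_1\otimes I$ and $I\otimes\theta_2$ are the projections of $\Theta$ onto orthogonal subspaces of $\mathcal A$. Project the observation onto each subspace and add fresh noise on its complement. This gives independent Gaussian observations of the two operators. Apply Theorem 3.1(b) to each with $f=0$ and $k=\exp$, for which $c(f,k)=1$, and undo the whitening. ∎

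## 4 Discussions

For matrix normal predictors, ignorance of the covariance costs model-X knockoffs a constant factor in predictor samples, and (4) identifies that factor. This removes the coverage and support conditions of Yan et al. (2026) from FDR control. It also shows that element-wise knockoffs need some form of splitting when no unlabeled data are available.

The results have limitations. The exponent in (3) is not optimized, and we make no claim about performance at moderate sample sizes. Normality is used essentially. The power is that of the oracle on the $n$ labeled observations, which can be low when strong correlation forces $D$ to be small. Theorem 3.4 concerns element-wise exchangeability, not every possible FDR procedure. The optimal constant among all generators remains open for row swaps alone and for $n\gtrsim\sqrt p$.

# Supplement

## A. A calculus of Gaussian observations

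In Sections A–C, constants $C$ depend only on the fixed quantities, and $\tilde O(x)$ means at most $\ell^Cx$. A quantity is *negligible* if it is at most $(npq)^Ce^{-\ell/C}$. We write "whp" for "outside an event of negligible probability".

By (3), we may assume that $\ell$ exceeds any given constant, that $n$ exceeds any given power of $\ell$, and that negligible quantities are below $\delta/4$. All spaces have dimension at most $(npq)^C$. Each procedure uses $\tilde O(1)$ of the operations below, so its accumulated errors are negligible.

The symbols $g,g_j$ denote fresh standard Gaussian vectors. We assume $\|\Theta\|\le\ell^2n^{-1/2}$ and put $a=\ell^3n^{-1/2}$.

For a bilinear map $\beta:E\times F\to G$, let $\|\beta\|_*$ be the largest operator norm of its three flattenings $E\to F\otimes G$, $F\to E\otimes G$ and $G\to E\otimes F$. If $\zeta$ is centered Gaussian with covariance at most $\sigma^2I$, the following hold whp.

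- **(G1)** If $\zeta$ is a matrix with at most $d$ rows and columns, then $\|\zeta\|\le C\sigma(\sqrt d+\sqrt\ell)$. Consequently $\|\zeta\|\le C\sigma\sqrt\ell$ if $\zeta\in\mathcal A$.
- **(G2)** Fixing either argument of $\beta$ at $\zeta$ gives a linear map of norm at most $C\sigma\sqrt\ell\,\|\beta\|_*$.

The first is standard. The second is the matrix Gaussian series bound (Tropp 2012, Theorem 1.5), whose variance parameter is at most $\sigma^2\|\beta\|_*^2$.

**Definition A.1.** The output $R$ of a procedure that may abort is *dominated* by a law $\gamma$ if

$$\Pr(\text{no abort},R\in B)\le(1+\varepsilon)\gamma(B)\quad\text{for all Borel }B,$$

with $\varepsilon$ negligible. It is a *reading of $u$ at level $\sigma$* if $\gamma=N(u,\sigma^2I)$, with $\sigma$ known. Readings are called independent if they are jointly dominated by the product law.

Domination and a negligible abort probability together imply negligible TV distance. Domination is also preserved by further processing. To verify that an output is a reading, we may therefore take the inputs to be exactly Gaussian. We use three operations.

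- **(R1) Thinning.** A reading at level $\sigma$ splits into independent readings at levels $\sigma_j$ whenever $\sum_j\sigma_j^{-2}\le\sigma^{-2}$. Add noise to obtain equality, then sample the copies conditionally on their precision-weighted mean. Each copy is the input plus independent Gaussian noise of covariance at most $\sigma_j^2I$.
- **(R2) Linear maps.** If $L$ is known and $\sigma\|L\|\le\sigma'$, then $LR+(\sigma'^2I-\sigma^2LL^*)^{1/2}g$ is a reading of $Lu$ at level $\sigma'$. We abort if the inequality fails. Taking $L=I$ raises the level.
- **(R3) Rounding.** Suppose $R$ is dominated by a Gaussian whose mean has norm at most $(npq)^C$ and whose covariance is at least $(npq)^{-C}I$. Abort outside a ball of radius $(npq)^{C'}$. Domination then survives negligible changes of the mean and covariance, because the log-density changes negligibly on that ball.

**Lemma A.2 (products).** *Let $\|\beta\|_*\le\rho$. There is a procedure with inputs $\hat u\in E$ and $\hat v\in F$ that has the following properties.*

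*(a) If the inputs are independent readings of $u,v$ at level one and $\|\beta(u,\cdot)\|\le\rho$, the output is a reading of $\beta(u,v)$ at level $2\ell^3\rho$.*

*(b) For any fixed inputs with $\|\beta(\hat u,\cdot)\|\vee\|\beta(\cdot,\hat v)\|\le\rho$, whp it does not abort. Its output minus $\beta(\hat u,\hat v)$ is then a sum of $O(\ell)$ vectors, each conditionally centered Gaussian with covariance of norm $\tilde O(\rho^2)$.*

*Proof.* Rescale $\beta$ so that $\rho=\ell^{-3}$. Put $T=\beta(u,\cdot)$. Thin $\hat u$ into $\hat u_0,\dots,\hat u_\ell$ at level $\sqrt{\ell+1}$.

Apply (R2) to $\hat u_\ell$ with the map $\beta(\cdot,\hat v)$ and output level one. The result $R$ is, given $\hat v$, a reading of $T\hat v$. Hence it is dominated by $N(\beta(u,v),I+TT^*)$. We now construct independent noise with covariance $3I-TT^*$.

For $e\in E$, define the symmetric operator

$$S_e(y,z)=(\beta(e,\cdot)^*z,\ \beta(e,y))$$

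on $F\oplus G$, and put $S=S_u$. Define coefficients $c_j$ by

$$\sum_{j\ge0}c_jt^j=\Big(3-t^2-\ell^{-1}\sum_{j=0}^{\ell-1}t^{2j}\Big)^{1/2}.$$

The subtracted polynomial has nonnegative coefficients summing to two. The binomial series therefore gives $\sum_j|c_j|\le3$.

Using a single $g$, set $w_\ell=c_\ell g$. For $j=\ell-1,\dots,0$, apply (R2) to $\hat u_j$ with the map $e\mapsto S_ew_{j+1}$ and output level $\ell^{-1/2}$. Add $c_jg$ to obtain $w_j$. Each step uses a fresh copy, so $w_0$ is dominated by the law of

$$\sum_{j=0}^{\ell}c_jS^jg+\ell^{-1/2}\sum_{j=0}^{\ell-1}S^jg_j .$$

This has covariance $3I-S^2+O(\|S\|^\ell)$. Apply (R3), and add the $G$-component of $w_0$ to $R$. The $G$-block of $S^2$ is $TT^*$, so the total covariance is $4I$. This proves (a).

For (b), the first use of (R2) succeeds because $\sqrt{\ell+1}\,\rho\le1$. By (G2), whp $\|S_{\hat u_j}\|\le C\ell\rho\le1$ for all $j$. Condition on these copies. Let $\zeta_j$ be the noise added by (R2) at step $j$, set to zero after an abort. Until an abort,

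$$w_j=c_jg+S_{\hat u_j}w_{j+1}+\zeta_j .$$

Thus $w_j=Mg+\sum_{i\ge j}M_i\zeta_i$, where the matrices depend only on the copies, $\|M\|\le3$ and $\|M_i\|\le1$. Applying (G2) to each term gives, whp,

$$\|e\mapsto S_ew_j\|\le C\ell^{3/2}\rho\le\{\ell(\ell+1)\}^{-1/2}.$$

This is the inequality that (R2) requires. The same expansion shows that (R3) succeeds whp. Together with the definition of $R$, it gives the stated form of the output. ∎

**Sizes.** Our computations start from one input $O\in\mathcal A$. We need to control them even when $O$ does not yet have the right law. A computed matrix $\widehat M$ with target $M$, having at most $d$ rows and columns, is said to have *size* $s$ if:

- $\|M\|\le s$, and $\widehat M$ is a reading of $M$ at level at most $s/\sqrt d$ when $O$ is a reading of $\Theta$ at a prescribed level at most $a$;
- for every fixed $O$ with $\|O\|\le3a$, whp there is no abort and $\|\widehat M\|\le s$.

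For elements of $\mathcal A$, replace $s/\sqrt d$ by $s$. Each computed value is used only once, and is thinned first if copies are needed. The following rules hold.

1. A known matrix has size equal to its norm, and sizes add under sums.
2. Thinning into $\tilde O(1)$ copies multiplies the size by $\tilde O(1)$. So does passing between an element of $\mathcal A$ and its two factors. So does a known linear map that is bounded by $\tilde O(1)$ in both the operator and Frobenius norms. These claims follow from (R1), (R2) and (G1).
3. Matrices of sizes $s,s'$ have a product of size $\tilde O(ss')$.

For Rule 3, raise the levels to $s/\sqrt d$ and $s'/\sqrt d$, and rescale both to one. Matrix multiplication has $\|\beta\|_*\le\sqrt d$. Lemma A.2 therefore applies with $\rho=\tilde O(ss'/\sqrt d)$, and (G1) bounds the output.

In particular, we can compute $\tilde O(1)$ independent copies of $\theta_1^j$ and $\theta_2^j$ of size

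$$s_j=(\ell^Ca)^j,\qquad0\le j\le\ell. \tag{5}$$

For a fixed analytic $\varphi$, we have $\varphi(\Theta)=\sum_{j,l}\varphi_{jl}\,\theta_1^j\otimes\theta_2^l$ with $|\varphi_{jl}|\le C^{j+l+1}$. Dropping the terms with $j+l>\ell$ causes a negligible error, and we always do so.

## B. Proof of Theorem 3.1(a)

Throughout this section, $n/\ell^2\le N\le Cn$. For $y_1,\dots,y_N\in\mathbb R^{p\times q}$, define $J\Xi=N^{-1/2}(\Xi y_i)_{i\le N}$ for $\Xi\in\mathcal A$.

The orthogonal projection $\Pi$ onto $\mathcal A$ sends the rank-one operator $z\langle y,\cdot\rangle$ to $\Lambda(zy^T/q,\ y^Tz/p)$, where

$$\Lambda(M_1,M_2)=\operatorname{sym}(M_1)\otimes I+I\otimes\operatorname{sym}(M_2)-p^{-1}(\operatorname{tr}M_1)I .$$

Thus $\Pi$ is a signed sum of two normalized partial traces and the normalized trace. In particular, $\|\Pi M\|\le3\|M\|$.

**Lemma B.1.** *Let the $y_i$ be independent $N(0,\Gamma)$, where $\|\Gamma-c_0I\|=\tilde O(n^{-1/2})$ and $0\le c_0\le C$. Whp,*

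$$\max_i\|y_i\|=\tilde O(\sqrt d),\qquad\|J^*J-c_0I\|=\tilde O(n^{-1/2}). \tag{6}$$

*For each fixed $\Xi\in\mathcal A$, whp $\|(J^*J-c_0I)\Xi\|=\tilde O(n^{-1/2})\|\Xi\|$.*

*Proof.* The first bound is (G1). The operator $J^*J$ is the average of the independent maps $M_i\Xi=\Pi\{(\Xi y_i)\langle y_i,\cdot\rangle\}$, and $\mathrm EM_i\Xi=\Pi(\Xi\Gamma)$. When $\|y_i\|=\tilde O(\sqrt d)$, the formula for $\Pi$ gives $\|M_i\|=\tilde O(1)$ and $\|M_i\Xi\|=\tilde O(\|\Xi\|)$. Truncating to this event changes the means negligibly. Apply the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3) to $M_i$ and to $M_i\Xi$. ∎

**Lemma B.2 (corrected regression).** *Let $y$ be as in Lemma B.1. Given $y$, let $z_i\sim N(b(\Theta)y_i,I+h(\Theta))$ independently, where $b,h$ are fixed analytic functions vanishing at zero. Fix $w>0$. There is a procedure using $(y,z,O)$ with the following properties.*

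*(a) If $O$ is an independent reading of $\Theta$ at a prescribed level at most $a$, then, given $y$, the output is a reading of $c_0b'(0)\Theta$ at level $\{(c_0+4w)/N\}^{1/2}$.*

*(b) For every fixed $O$ with $\|O\|\le3a$, whp there is no abort and the output has norm at most $C\ell^2n^{-1/2}$.*

*Proof.* Abort if (6) fails. For analytic $\varphi$, put $H_\varphi=J^*\varphi(\Theta)J$. Let $r(\theta)=b(\theta)-b'(0)\theta$. Given $y$, the statistic $R=N^{-1/2}J^*z$ satisfies

$$R\sim N\big(c_0b'(0)\Theta+\Delta,\ N^{-1}(J^*J+H_h)\big),\qquad
\Delta=b'(0)(J^*J-c_0I)\Theta+H_rI. \tag{7}$$

We first show how to apply $H_\varphi$. Put

$$\Phi(M)=\frac1{Nq}\sum_iy_iMy_i^T,\qquad\Psi(M)=\frac1{Np}\sum_iy_i^TMy_i .$$

By (6), these maps are bounded by $\tilde O(1)$ in both norms. For symmetric $P,Q$ and $\Xi=\xi_1\otimes I+I\otimes\xi_2$,

$$J^*(P\otimes Q)J\Xi=\Lambda\big(P\xi_1\Phi(Q)+P\Phi(\xi_2Q),\ \ \Psi(P\xi_1)Q+\Psi(P)\xi_2Q\big).$$

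Take $P=\theta_1^j$ and $Q=\theta_2^l$, and use (5) and Rules 1–3. If $\varphi$ vanishes to order $\nu\in\{1,2\}$ at zero and $\Xi$ has size $s$, we obtain $H_\varphi\Xi$ with size $\tilde O(a^\nu s)$.

We now make three independent corrections to $R$.

*Known covariance.* Add Gaussian noise with covariance $N^{-1}\{(c_0+w)I-J^*J\}$.

*Bias.* Compute $H_rI$ with size $\tilde O(a^2)$. For the first term of $\Delta$, apply (R2) to a copy of $O$. By (6), level $\tilde O(1/n)$ suffices. Add the two readings, raise the level to $\sqrt{w/N}$, and subtract the result from $R$.

*Unknown covariance.* Draw $g\in\mathcal A$, aborting unless $\|g\|\le C\sqrt\ell$. Expand

$$(wI-H_h)^{1/2}g=\sqrt w\,g+\sum_{j\ge1}e_jH_h^jg,\qquad|e_j|\le C^j .$$

Successive applications of $H_h$ give $H_h^jg$ with size $\ell^C(\ell^Ca)^j$. The sum over $1\le j\le\ell$ therefore has size $\tilde O(a)$. Raise its level to $\sqrt w$, add $\sqrt w\,g$, and multiply by $N^{-1/2}$. After integrating out $g$, the result is dominated by a centered Gaussian with covariance $N^{-1}(2wI-H_h)$, up to a negligible error. Add it to $R$.

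The covariances sum to $N^{-1}(c_0+4w)I$. Operation (R3) removes the truncation errors, which proves (a).

For (b), the copy of $O$ used in the bias correction is independent of $y$. Apply the last assertion of Lemma B.1 to this copy and to $\Theta$. Together with the size bounds, this shows that $\Delta$ and the computed parts of the corrections have norm $\tilde O(1/n)$ whp. The remaining terms are $c_0b'(0)\Theta$ and a bounded number of Gaussians with covariance at most $CN^{-1}I$. Apply (G1). ∎

**Lemma B.3 (one round).** *Fix $\eta>0$ and a level $\sigma=O(\sqrt{\ell/n})$. There is a procedure using $O$ and $N$ fresh $N(0,e^\Theta)$ matrices with the following properties.*

*(a) If $O$ is a reading of $\Theta$ at level $\sigma$, the output is a reading of $\Theta$ at level $\{(2+\eta)/N\}^{1/2}$.*

*(b) For every fixed $O$ with $\|O\|\le2a$, whp there is no abort and the output has norm at most $a$.*

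*Proof.* Let $1/w$ be a large fixed integer. For each fresh matrix $x_i$, set $x_i(t)=tx_i+B_i(t)$, where the $B_i$ are independent standard Brownian bridges. For $s\le t$,

$$\operatorname{Cov}\{x_i(s),x_i(t)\}=sI+st(e^\Theta-I).$$

Put $b_t(\theta)=(e^\theta-1)/\{1+t(e^\theta-1)\}$. Gaussian conditioning shows that, given the paths up to time $t$,

$$w^{-1/2}\{x_i(t+w)-x_i(t)\}\sim N\big(\sqrt w\,b_t(\Theta)x_i(t),\ I+wb_t(\Theta)\big).$$

Thin $O$ into $1/w$ copies. For $t=w,2w,\dots,1-w$, apply Lemma B.2 with $y_i=x_i(t)$, $c_0=t$ and a fresh copy. Given the paths up to time $t$ and all earlier outputs, the new output is a reading of $t\sqrt w\,\Theta$ with variance $(t+4w)/N$. The outputs are therefore independent readings. Their optimal linear combination reads $\Theta$ with precision

$$N\sum_t\frac{wt^2}{t+4w}.$$

The sum tends to $1/2$ as $w\to0$, which proves (a).

For (b), the copies have norm at most $3a$ whp. The output then has norm at most $C\ell^2n^{-1/2}\le a$. ∎

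**Completion of the proof.** Fix a small $\eta'>0$. Set aside $\ell$ batches of $N_0=\lfloor\eta'N/\ell\rfloor$ matrices, and put $\tau^2=(2+\eta')/N_0$.

Start from $O_0\sim N(0,\tau^2I)$. Given $O_j$, add $N(0,3\tau^2I)$ noise and apply Lemma B.3, with $\sigma=2\tau$ and a fresh batch, to obtain $O_{j+1}$. By Lemma B.3(b), (G1) and induction, whp no round aborts and every $O_j$ has norm at most $a$.

Let $\gamma=N(\Theta,\tau^2I)$ and $\gamma'=N(\Theta,4\tau^2I)$. Let $\phi_j$ be the density, with respect to $\gamma$, of the sub-probability law of $O_j$ on the event of no abort.

After the noise is added, the density $\phi_j'$ with respect to $\gamma'$ is, in standardized coordinates, the Ornstein–Uhlenbeck transform of $\phi_j$ with correlation $1/2$. Gaussian hypercontractivity (Nelson 1973) and interpolation give

$$\|\phi_j'\|_{L^2(\gamma')}\le\|\phi_j\|_{5/4}\le\|\phi_j\|_1^{3/5}\|\phi_j\|_2^{2/5}\le\|\phi_j\|_2^{2/5}.$$

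Let $K$ be the sub-Markov kernel of Lemma B.3, with the fresh batch integrated out. Part (a) says that $\gamma'K\le(1+\varepsilon)\gamma$. For any $\psi\ge0$, the Cauchy–Schwarz inequality gives

$$\int\psi\phi_{j+1}\,d\gamma=\int(K\psi)\phi_j'\,d\gamma'
\le\|\phi_j'\|_{L^2(\gamma')}\Big(\int K(\psi^2)\,d\gamma'\Big)^{1/2}
\le\sqrt{1+\varepsilon}\,\|\phi_j'\|_{L^2(\gamma')}\|\psi\|_2 .$$

Consequently,

$$\log\|\phi_{j+1}\|_2^2\le\tfrac25\log\|\phi_j\|_2^2+\varepsilon .$$

Initially, $\log\|\phi_0\|_2^2=\|\Theta\|_F^2/\tau^2\le(npq)^C$. Hence

$$\|\phi_\ell-1\|_2^2=\|\phi_\ell\|_2^2-1+2\Pr(\text{abort})$$

is negligible. So $O_\ell$ is within negligible TV distance of $\gamma$.

Apply Lemma B.3 once more, using the remaining matrices, of which there are at least $(1-\eta')N$. For small $\eta'$, the resulting variance is at most $(2+\eta)/N$. Raise it to that value. ∎

## C. Proof of Theorem 3.1(b)

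Terms of second and higher order can be produced with vanishing noise.

**Lemma C.1.** *Let $r$ be fixed and analytic, with $r(0)=r'(0)=0$. Let $x_1,\dots,x_n$ be known matrices with $\max_i\|x_i\|=\tilde O(\sqrt d)$. From a Gaussian observation of $\Theta$ at level $O(n^{-1/2})$, one can produce a reading of $(r(\Theta)x_i)_{i\le n}$ at level $\tilde O(n^{-1/2})$, with negligible abort probability.*

*Proof.* The observation has norm at most $a$ whp, so the size bounds apply. Let $\beta(P,Q)=(Px_iQ)_{i\le n}$. Its three squared flattening norms are at most

$$qn\max_i\|x_i\|^2,\qquad pn\max_i\|x_i\|^2,\qquad\sum_i\|x_i\|_F^2 .$$

Thus $\|\beta\|_*=\tilde O(d\sqrt n)$. Also $\|\beta(P,\cdot)\|=\tilde O(\sqrt{nd})\|P\|$, and likewise for $Q$.

Take the powers $\theta_1^j,\theta_2^l$ from (5), and rescale their levels $s_j/\sqrt d$ and $s_l/\sqrt d$ to one. Lemma A.2 gives a reading of $(\theta_1^jx_i\theta_2^l)_i$ at level $\tilde O(\sqrt n\,s_js_l)$. Summing over $2\le j+l\le\ell$ with the coefficients of $r$ gives level $\tilde O(\sqrt n\,a^2)=\tilde O(n^{-1/2})$. Finish with (R3). ∎

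By subtracting $f(0)X_i$ and rescaling, we may assume $f(0)=0$ and $k(0)=1$. Let $1/w$ be a large fixed integer, and put

$$\alpha_1=\frac{f'(0)}{1-w},\qquad\alpha_2=\frac{k'(0)}{(1-w)(1-2w)}.$$

For each $t=0,w,\dots,1-2w$, thin off a copy of the given observation with precision $wn(\alpha_1^2+\alpha_2^2t+w)$. The sum of these precisions, divided by $n$, tends to

$$f'(0)^2+k'(0)^2/2=c(f,k)/2$$

as $w\to0$. For small $w$, two more copies of precision $\eta n/8$ remain.

Starting from $Z_i(0)=0$, use the copy for time $t$ and (R2) to simulate

$$Z_i(t+w)=Z_i(t)+w\Theta y_i(t)+\sqrt w\,g_{it},\qquad y_i(t)=\alpha_1X_i+\alpha_2Z_i(t).$$

In this recursion, $Z_i(t)\mid\mathbf X\sim N(f_t(\Theta)X_i,k_t(\Theta))$ independently, where $f_0=k_0=0$ and

$$f_{t+w}=(1+w\alpha_2\theta)f_t+w\alpha_1\theta,\qquad k_{t+w}=(1+w\alpha_2\theta)^2k_t+w .$$

Therefore

$$f_t(\theta)=\alpha_1t\theta+O(\theta^2),\qquad k_t(\theta)=t+\alpha_2t(t-w)\theta+O(\theta^2).$$

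The $y_i(t)$ are independent Gaussians with covariance $(\alpha_1^2+\alpha_2^2t)I+O(\|\Theta\|)$. Operation (R2) requires exactly that $\|J^*J\|\le\alpha_1^2+\alpha_2^2t+w$ for this design. This holds whp by Lemma B.1.

At time $1-w$, the function $r_1=f-f_{1-w}$ vanishes to second order, and $k-k_{1-w}=w+O(\theta^2)$. We can therefore write

$$k-k_{1-w}=2w/3+\big(\sqrt{w/3}+r_2\big)^2$$

with $r_2$ analytic and vanishing to second order.

Draw fresh standard Gaussian matrices $g_i$. By (G1), the $X_i$ and $g_i$ have norm $\tilde O(\sqrt d)$ whp. Lemma C.1 and the two remaining copies give readings of $(r_1(\Theta)X_i)_i$ and $(r_2(\Theta)g_i)_i$, whose levels we raise to $\sqrt{w/3}$. Add both readings and $\sqrt{w/3}\,g_i$ to $Z_i(1-w)$.

Up to negligible TV error, the results are independent given $\mathbf X$, with mean $f(\Theta)X_i$ and covariance $k(\Theta)$. ∎

## D. Proof of Theorem 3.4

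Put $N=n+m$ and $h=\lfloor p/2\rfloor$. If $p$ is odd, make the last row independent standard normal and discard it. By (i), its contribution to (ii) is $o_P(1)$.

Choose $\omega\to\infty$ with $\omega=o(\sqrt n)$ and $\omega\log p=o(n)$. Let $B$ be an $h\times h$ matrix with independent $N(0,\omega/(nq))$ entries, and set

$$U=\begin{pmatrix}I+BB^T&B\\B^T&I\end{pmatrix}.$$

Then $\|B\|=O_P(\sqrt{\omega/n})$, so $U$ lies in the stated class with probability tending to one.

**Step 1: a bound for all estimators.** The top half of each predictor column equals $B$ times the bottom half, plus standard Gaussian noise. The posterior of $B$ given all $N$ matrices is thus Gaussian, with precision at most $\{1+o_P(1)\}Nq\,I$. By Anderson's inequality, every randomized estimator satisfies

$$\|\widehat B-B\|_F^2\ge\{1-o_P(1)\}\,h^2/(Nq). \tag{8}$$

We will build an estimator from the knockoffs and compare it with (8).

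**Step 2: a uniform bound for the original data.** For $j\in[q]$, let $x_j,y_j\in\mathbb R^{h\times n}$ collect the top and bottom halves of column $j$ of $X_1,\dots,X_n$. Then $x_j=By_j+z_j$, with $y_j,z_j$ independent standard Gaussian matrices. For $n\times n$ matrices $\Omega_j$, put

$$F_\Omega(\mathbf X)=\sum_jx_j\Omega_jy_j^T-\Big(\sum_j\operatorname{tr}\Omega_j\Big)B .$$

Fix a small $\epsilon>0$. Let $\mathcal N$ be an $\epsilon^3$-net of $\{\|\Omega\|\le\epsilon^{-2}\}$ in operator norm, with $\log|\mathcal N|=O(n^2)$. We claim that, with probability tending to one,

$$\max_j\big(\|x_j^Tx_j/h-I\|\vee\|y_j^Ty_j/h-I\|\big)=o(1), \tag{9}$$

$$\|F_\Omega(\mathbf X)\|_F^2\le h^2\Big\{\sum_j\|\Omega_j\|_F^2+o(nq)\Big\}\quad\text{for all }\Omega\in\mathcal N^q. \tag{10}$$

Display (9) follows from Gaussian singular value bounds, since $n=o(h)$ and $\|B\|=o_P(1)$. For (10), write

$$F_\Omega=\sum_jz_j\Omega_jy_j^T+B\sum_jL_j\Omega_j,\qquad L_j\Omega=y_j\Omega y_j^T-(\operatorname{tr}\Omega)I .$$

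Given $y$, the first sum has expected squared norm $\{1+o(1)\}h^2\sum_j\|\Omega_j\|_F^2$. Its norm is Lipschitz in $z$, with constant at most $\epsilon^{-2}\|(y_1,\dots,y_q)\|=O_P(\sqrt{nq})$. Gaussian concentration and a union bound over $\mathcal N^q$ give a uniform deviation of

$$O_P\big(\sqrt{nq}\sqrt{qn^2}\big)=o_P\big(h\sqrt{nq}\big).$$

For the second sum, $L_j^*H=y_j^THy_j-(\operatorname{tr}H)I$, so $\mathrm EL_jL_j^*\preceq2n^2I$. Also $\max_j\|L_j\|\le Ch$ with probability tending to one. The matrix Chernoff inequality (Tropp 2012, Theorem 1.1), after truncation, gives

$$\Big\|\sum_jL_jL_j^*\Big\|=O_P(qn^2+h^2\log h)=O_P(h^2\log h).$$

Uniformly in $\Omega$, the second term of $F_\Omega$ thus has norm $O_P(\|B\|h\sqrt{nq\log h})=o_P(h\sqrt{nq})$. This proves (10).

**Step 3: averaging over swaps.** Let $\mathbf X^S$ be the first array after swapping a uniformly random set $S$. By (i), it too satisfies (9) and (10) with probability tending to one. Hence, with probability tending to one over $(B,\mathbf X,\widetilde{\mathbf X})$, these bounds fail for only an $o(1)$ fraction of the sets $S$.

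The bounds also hold in expectation over $S$. A vector-valued polynomial $F$ of degree at most two in independent signs satisfies $\mathrm E\|F\|^4\le81(\mathrm E\|F\|^2)^2$ in Euclidean norm (Bonami 1970). Therefore

$$\mathrm E\|F\|^2\le t+9\,\mathrm E\|F\|^2\,\Pr(\|F\|^2>t)^{1/2}.$$

Apply this to $F_\Omega(\mathbf X^S)$, and to $x_j^Su$ and $y_j^Su$ for each unit vector $u$. The lower bounds in (9) pass to expectations by positivity.

Let $\bar{\mathbf X}=(\mathbf X+\widetilde{\mathbf X})/2$, and put $P_j=\bar x_j^T\bar x_j/h$ and $Q_j=\bar y_j^T\bar y_j/h$. We have

$$\mathrm E_S(x_j^S)^Tx_j^S=\bar x_j^T\bar x_j+(x_j-\tilde x_j)^T(x_j-\tilde x_j)/4,$$

and likewise for $y_j$. Hence $\|P_j\|\vee\|Q_j\|\le1+o(1)$. By (ii),

$$\frac1q\sum_j\frac{\operatorname{tr}P_j+\operatorname{tr}Q_j}{2n}\le1-\lambda/2+o(1). \tag{11}$$

Under the random choice of $S$, all the matrices $x_j^S,y_j^S$ are independent. Thus $\mathrm E_SF_\Omega(\mathbf X^S)=F_\Omega(\bar{\mathbf X})$, and the variances of the summands add. The $j$th variance is

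$$\mathrm E_S\|x_j^S\Omega_j(y_j^S)^T\|_F^2-\|\bar x_j\Omega_j\bar y_j^T\|_F^2
=h^2\big\{\|\Omega_j\|_F^2-\operatorname{tr}(\Omega_j^TP_j\Omega_jQ_j)+o(n)\big\}.$$

Subtracting these variances from the averaged form of (10) gives, for all $\Omega\in\mathcal N^q$,

$$\|F_\Omega(\bar{\mathbf X})\|_F^2\le h^2\Big\{\sum_j\operatorname{tr}(\Omega_j^TP_j\Omega_jQ_j)+o(nq)\Big\}. \tag{12}$$

**Step 4: choosing the weights.** Put $\Omega_j^\circ=(P_j+\epsilon I)^{-1}(Q_j+\epsilon I)^{-1}$ and $t=\sum_j\operatorname{tr}\Omega_j^\circ$. The trace in (12) increases with $P_j$ and $Q_j$, so

$$\operatorname{tr}(\Omega_j^{\circ T}P_j\Omega_j^\circ Q_j)\le\operatorname{tr}\Omega_j^\circ .$$

The arithmetic–geometric mean inequality gives

$$\operatorname{tr}\Omega_j^\circ\ge n(\det\Omega_j^\circ)^{1/n}\ge n\Big\{\frac{\operatorname{tr}P_j+\operatorname{tr}Q_j}{2n}+\epsilon\Big\}^{-2}.$$

By (11) and Jensen's inequality, $t\ge nq\{1-\lambda/2+\epsilon+o(1)\}^{-2}$.

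Round each $\Omega_j^\circ$ to a point $\Omega_j\in\mathcal N$. This changes both $\operatorname{tr}\Omega_j$ and $\operatorname{tr}(\Omega_j^TP_j\Omega_jQ_j)$ by $O(\epsilon n)$. The weights are observable, so

$$\widehat B=\sum_j\bar x_j\Omega_j\bar y_j^T\Big/\sum_j\operatorname{tr}\Omega_j$$

is an estimator. By (12), with probability tending to one,

$$\|\widehat B-B\|_F^2\le\{1+O(\epsilon)\}\,(1-\lambda/2+\epsilon)^2\,h^2/(nq).$$

Compare with (8) and let $\epsilon\to0$. This proves the first assertion.

**The oracle case.** Under the oracle with $D=\lambda I$, the columns of the $\bar X_i$ are independent $N(0,U-\lambda I/2)$. The estimator with every $\Omega_j=I$ then has mean squared error

$$\{1+o(1)\}(1-\lambda/2)^2h^2/(nq),$$

uniformly on the stated class. By Markov's inequality, its squared error is at most $1+\epsilon$ times this quantity with probability bounded away from zero. That probability changes by $o(1)$ under the generator. Since (8) did not use $n^2=o(p)$, the second assertion follows. ∎
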